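# A Short Consistency Proof for Active Parameter Estimation in Positive Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An *active learner* of a Bayesian network chooses the conditions under which its training instances are sampled. Tong and Koller proposed a greedy rule for making these choices. Their consistency theorem says that the rule recovers the parameters of every node that some candidate query can update at each step. We give a short, self-contained proof in their setting: finite variables, a known structure, Dirichlet priors, a free choice of values for the queried variables, and a non-deterministic true network, which we take to mean that all its parameters are positive. The proof groups the data by query rather than by parameter. One application of the ordinary strong law of large numbers then shows that the score of every query converges, and consistency is read off from the limits.

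## 1 Introduction

When data are expensive, it is attractive to let a learner decide what to observe. This freedom carries two dangers. The instances no longer come from the distribution being estimated, so the estimates might converge to the wrong values. Moreover, the learner is guided by its own imperfect model, so it might neglect part of the domain forever.

Tong and Koller [8] introduced a greedy active learner for the parameters of a *Bayesian network (BN)*. Their main guarantee, Theorem 4.3 of [8], is that the learner is *consistent* on the nodes it is always able to update, provided that the true distribution is not deterministic. This theorem is our subject. Their other two theorems serve to derive the querying rule. We take the rule as the definition of the algorithm and use neither of them.

The conference paper states the theorem without proof. The closest earlier work is Tong's dissertation [7]. As we recall it, the proof there uses the Markov property and the law of large numbers to reduce the theorem to showing that each node is updated infinitely often under each setting of its parents. We did not have that text at hand, and cannot offer a line-by-line comparison with it. Related consistency results are known for other sequential designs [1, 3, 4, 5]. A familiar principle in this area, which we also use, is that a much-repeated measurement loses its value while a neglected one keeps it [3, 4].

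A proof that follows one conditional distribution at a time has three probabilistic tasks. It must show that the values seen at its random update times obey a law of large numbers. It must show that infinitely many chances of an update produce infinitely many updates. And it must keep the estimated probabilities that weight the score away from zero. Our simplification is to follow the *queries* instead, drawing the answers to each one in advance, as is customary for bandits [6, Section 4.6]. A single count, Eq. (4) below, then does all three tasks. No martingale, stopping time, conditional Borel–Cantelli lemma or special function is needed, and of the entropy we use only continuity and strict concavity.

## 2 Learning Bayesian Networks

Let $\mathcal G$ be a directed acyclic graph on finitely many variables, each with a finite domain of at least two values. A *row* is a pair $\rho=(X,\mathbf u)$, where $X$ is a node and $\mathbf u$ is an assignment to its parents. A parameter vector $\boldsymbol\theta$ gives each row a distribution $\boldsymbol\theta_\rho=(\theta_{x|\mathbf u})_x$ over the values of $X$. The probability $P_{\boldsymbol\theta}(\mathbf x)$ of a full instance $\mathbf x$ is the product of the matching entries, one from each node. We call $\boldsymbol\theta$ *positive* if all its entries are positive.

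The data come from $P^*=P_{\boldsymbol\theta^*}$, where $\boldsymbol\theta^*$ is fixed and positive. This is our reading of "not deterministic" in [8]. For binary variables it says exactly that no row is a point mass. For larger domains, Section 5 shows that merely excluding point masses would make the theorem false.

The learner keeps an independent Dirichlet distribution for each row. After $t$ steps its hyperparameters are $\boldsymbol\alpha^t_\rho=(\alpha^t_{x|\mathbf u})_x$, starting from arbitrary positive numbers. Writing $|\boldsymbol\alpha|$ for the sum of the entries of $\boldsymbol\alpha$, its estimates are

$$\boldsymbol\theta^t_\rho=\boldsymbol\alpha^t_\rho/|\boldsymbol\alpha^t_\rho|,\qquad P_t=P_{\boldsymbol\theta^t}.$$

## 3 Active Learning

A *query* $\mathbf q$ is an assignment to a set $\mathbf Q$ of variables, so there are finitely many queries. Its answer is a fresh instance drawn from $P^*(\cdot\mid\mathbf q)$. A node is *updateable* for $\mathbf q$ if it is neither in $\mathbf Q$ nor an ancestor of a member of $\mathbf Q$. For each updateable node, the learner adds one to $\alpha_{x|\mathbf u}$, where $x$ and $\mathbf u$ are the values of the node and its parents in the answer.

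We say that $\mathbf q$ *reaches* the row $(X,\mathbf u)$ if $X$ is updateable for $\mathbf q$ and $\mathbf u$ agrees with $\mathbf q$ on any variables they share. An answer to $\mathbf q$ can change only such rows. If $\mathbf q$ reaches $(X,\mathbf u)$, then $P_{\boldsymbol\theta}(\mathbf u\mid\mathbf q)>0$ for every positive $\boldsymbol\theta$. Also, $\mathbf Q$ consists of non-descendants of $X$, and a BN makes each node independent of its non-descendants given its parents. Hence

$$P^*(x,\mathbf u\mid\mathbf q)=\theta^*_{x|\mathbf u}\,P^*(\mathbf u\mid\mathbf q). \tag{1}$$

It remains to describe how queries are chosen. Let $H$ be the entropy and $\mathbf e_x$ the unit vector of the value $x$. The *gain* of a row with hyperparameters $\boldsymbol\alpha$ is

$$g(\boldsymbol\alpha)=H\!\left(\frac{\boldsymbol\alpha}{|\boldsymbol\alpha|}\right)-\sum_x\frac{\alpha_x}{|\boldsymbol\alpha|}\,H\!\left(\frac{\boldsymbol\alpha+\mathbf e_x}{|\boldsymbol\alpha|+1}\right), \tag{2}$$

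and the *score* of a query is

$$S_t(\mathbf q)=\sum_{\rho=(X,\mathbf u)\text{ reached by }\mathbf q}P_t(\mathbf u\mid\mathbf q)\,P_t(\mathbf u)\,g(\boldsymbol\alpha^t_\rho). \tag{3}$$

This is the criterion in Eqs. (7)–(8) of [8], including the approximation made there, with the zero terms omitted. At step $t=0,1,\ldots$ the algorithm has a nonempty set of *candidate* queries, and asks one with the highest score. The candidate sets and the breaking of ties may depend on the past and may be randomized.

In [8] the learner may request any values for the variables it queries. Thus its candidate sets are *complete*: if one assignment to $\mathbf Q$ is a candidate, then so is every assignment to $\mathbf Q$.

## 4 Consistency of the Algorithm

We begin with a single row. The first half of the following lemma is the classical link between concavity and the value of an observation [2].

**Lemma 4.1** *For $\boldsymbol\alpha$ with positive entries, $g(\boldsymbol\alpha)>0$. Moreover, $g(\boldsymbol\alpha)\to0$ as $|\boldsymbol\alpha|\to\infty$.*

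**Proof.** Put $\mathbf p=\boldsymbol\alpha/|\boldsymbol\alpha|$. The points

$$\frac{\boldsymbol\alpha+\mathbf e_x}{|\boldsymbol\alpha|+1}=\mathbf p+\frac{\mathbf e_x-\mathbf p}{|\boldsymbol\alpha|+1}$$

are distinct, and their average with weights $p_x$ is $\mathbf p$. So $g>0$, because $H$ is strictly concave. Their distances from $\mathbf p$ tend to zero as $|\boldsymbol\alpha|\to\infty$. So $g\to0$, because $H$ is uniformly continuous on the simplex. ∎

We now turn to the whole network. The candidate sets need not be complete here.

**Theorem 4.2** *Let $\boldsymbol\theta^*$ and the initial hyperparameters be positive. With probability one, the algorithm gives $\boldsymbol\theta^t_\rho\to\boldsymbol\theta^*_\rho$ for every row $\rho$ that is reached by some candidate at infinitely many steps.*

**Proof.** For each query $\mathbf q$, draw in advance an infinite list of instances from $P^*(\cdot\mid\mathbf q)$, all draws being independent. Whenever $\mathbf q$ is asked, return the next entry of its list. That entry is independent of everything seen so far, so the law of the process is unchanged. By the strong law of large numbers, with probability one every instance $\mathbf x$ has limiting frequency $P^*(\mathbf x\mid\mathbf q)$ in the list of every $\mathbf q$. Fix a run on such lists. The rest of the proof is deterministic.

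Call a query *recurrent* if it is asked infinitely often, and call a row *live* if a recurrent query reaches it. From some step on, only recurrent queries are asked. Hence the hyperparameters of a row that is not live are eventually constant.

*Live rows are learned.* Let $\rho=(X,\mathbf u)$ be live, and let $n_t(\mathbf q)$ be the number of times $\mathbf q$ is asked before step $t$. Then

$$w_t=\sum_{\mathbf q\text{ reaching }\rho}n_t(\mathbf q)\,P^*(\mathbf u\mid\mathbf q)\;\longrightarrow\;\infty .$$

By Eq. (1), a recurrent $\mathbf q$ reaching $\rho$ contributes $(\theta^*_{x|\mathbf u}+o(1))\,n_t(\mathbf q)P^*(\mathbf u\mid\mathbf q)$ to $\alpha^t_{x|\mathbf u}$. All other contributions to $\alpha^t_{x|\mathbf u}$ and to $w_t$ are bounded. Adding up,

$$\alpha^t_{x|\mathbf u}/w_t\;\longrightarrow\;\theta^*_{x|\mathbf u}. \tag{4}$$

Summing over $x$ gives $|\boldsymbol\alpha^t_\rho|/w_t\to1$. Thus $|\boldsymbol\alpha^t_\rho|\to\infty$ and $\boldsymbol\theta^t_\rho\to\boldsymbol\theta^*_\rho$.

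*Scores converge.* The estimate of every row, live or not, therefore has a positive limit. So each weight $P_t(\mathbf u\mid\mathbf q)P_t(\mathbf u)$ in Eq. (3) has a positive limit. By Lemma 4.1, the gain of a live row tends to zero, and the gain of any other row is eventually a positive constant. Hence $S_t(\mathbf q)$ converges for every $\mathbf q$, and

$$\lim_t S_t(\mathbf q)=0\quad\Longleftrightarrow\quad\text{every row reached by }\mathbf q\text{ is live}. \tag{5}$$

*The greedy choice.* By Eq. (5), the score of each recurrent query tends to zero. From some step on, the best score among the candidates belongs to one of these finitely many queries, so it too tends to zero. Now let $\rho$ be as in the theorem. Some single query $\mathbf q$ reaching $\rho$ is a candidate infinitely often, so $\lim_t S_t(\mathbf q)=0$. By Eq. (5), $\rho$ is live, and hence it is learned. ∎

In other words, the algorithm learns every row about which it has unlimited opportunity to ask. Any other row is updated only finitely often. The theorem of Tong and Koller is the case of complete candidate sets.

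**Corollary 4.3** ([8, Theorem 4.3]) *Let $\boldsymbol\theta^*$ and the initial hyperparameters be positive, and let the candidate sets be complete. With probability one, if at every step a node $X$ is updateable for some candidate, then $\theta^t_{x|\mathbf u}\to\theta^*_{x|\mathbf u}$ for all its values $x$ and all parent assignments $\mathbf u$.*

**Proof.** Whether $X$ is updateable depends only on the set $\mathbf Q$. By completeness, the values of $\mathbf Q$ can be chosen to agree with $\mathbf u$. So some candidate reaches $(X,\mathbf u)$ at every step. ∎

## 5 Examples

Two small networks show why we made the hypotheses of [8] explicit in the way that we did.

The first concerns completeness. In the binary network $A\to X$, suppose that the only candidate is $A=0$. Then $X$ is updateable at every step, but its row for $A=1$ never changes. Thus completeness cannot be dropped from Corollary 4.3. Theorem 4.2 describes what remains true without it.

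The second concerns positivity. Take the network $X\leftarrow A\to Y$, where $X$ and $Y$ are binary and $A\in\{0,1,2\}$. Let $A$ have true distribution $(\tfrac12,\tfrac12,0)$, and let every true row of $X$ and $Y$ be $(\tfrac13,\tfrac23)$. No row is a point mass. The candidates are the four queries that fix $X$ alone or $Y$ alone, so each of these two nodes is updateable for some candidate at every step. Start with hyperparameters $(1,1,1)$ for $A$, $(1,1)$ for each row of $Y$, and $(M,M)$ for each row of $X$. By Lemma 4.1 we can choose $M$ so that $g(M,M)<g(1,1)/3$.

The node $A$ is never updated, and neither is the row of $Y$ for $A=2$. As long as $X$ has not been updated, $P_t(a\mid x)=P_t(a)=\tfrac13$. So a query on $X$ scores at least $g(1,1)/9$, while a query on $Y$ scores $g(M,M)/3$, which is less. By induction the algorithm always queries $X$, and therefore never updates it. The estimated rows of $X$ stay at $(\tfrac12,\tfrac12)$, which is wrong even for the values of $A$ that do occur.

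## 6 Discussion and Conclusions

We have proved the consistency theorem of Tong and Koller for every positive true network and every Dirichlet prior, using one application of the strong law. The convergence is almost sure for each such network, and not only for almost every network drawn from the prior. Everything up to Eq. (5) holds for an arbitrary querying rule. Greediness enters once, to show that the best available score tends to zero.

The proof also covers the *causal* variant sketched in [8], in which a query is an intervention and every node outside $\mathbf Q$ is updateable. One replaces conditioning on $\mathbf q$ by intervention throughout. Eq. (1) still holds, because an intervention leaves the conditional distributions of the other nodes intact. For positive $\boldsymbol\theta$, the probability of $\mathbf u$ under the intervention is continuous in $\boldsymbol\theta$, and is positive exactly when $\mathbf u$ agrees with $\mathbf q$. These are the only properties of the answer distributions that the proof uses.

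The argument is purely asymptotic. It does not quantify the advantage over random sampling that Tong and Koller observed in their experiments.
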